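# Failure of the Guo–Bai–Jian SQP Algorithm on Convex Problems without Global Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential quadratic programming (SQP) algorithm of Guo, Bai and Jian accepts any initial point. Its convergence theorem requires certain constraint gradients to be linearly independent at every point of $\mathbb R^n$. We show that this requirement cannot be relaxed to Slater's condition together with linear independence outside a finite set.

First, a strongly convex problem with two ball constraints is constructed. With the published parameters and BFGS update, and an initial point drawn uniformly from the larger ball, the iterates converge to an infeasible, nonstationary point with probability at least $1-1.002^{-(n-1)/2}$. After one constraint is rescaled, a bound of this form holds for any parameters and any Hessian approximations with prescribed positive eigenvalue bounds.

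Then, for two convex constraints, we study nondegenerate points where an active constraint is parallel to, and steeper than, a violated one. No run converges to such a point if a curvature ratio is below $1/(1-\hat\alpha)$, where $\hat\alpha$ is the Armijo constant. For $\hat\alpha\ge1/2$ this threshold is sharp: above it, the point attracts an open set for suitable objectives, matrices and backtracking factors. Finally, planar examples show that the failure can survive all small perturbations, and also all constant rescalings of the constraints.

## 1. Introduction

This paper concerns the nonlinear program
$$\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$
with smooth $f_i:\mathbb R^n\to\mathbb R$. Put
$$g_i=\nabla f_i,\qquad \varphi=\max\{0,f_1,\dots,f_m\},\qquad \bar f_i=\begin{cases}f_i,&f_i\le0,\\ f_i-\varphi,&f_i>0.\end{cases}$$

Guo, Bai and Jian [1] proposed an SQP algorithm that combines one quadratic programming (QP) subproblem with two linear systems. It also handles equalities through the transformation of Mayne and Polak [2], which we shall not need. By [1, Theorem 3.1], all accumulation points are KKT points if the iterates are bounded, the Hessian approximations are bounded and uniformly positive definite, and the following condition holds.

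**(LI)** For every $x\in\mathbb R^n$, the vectors $g_i(x)$ with $\bar f_i(x)=0$ are linearly independent.

Phase I–phase II methods of feasible directions need only a positive linear independence condition [3]. For convex constraints, this follows from Slater's condition. It is therefore natural to ask whether (LI) can be weakened in the same way, or whether isolated violations of (LI) are at least harmless for most initial points. Both answers are negative.

Convergence to nonstationary points has a long history; see Wolfe [4] and Jarre and Toint [5]. The closest works are those of Powell [6], Wächter and Biegler [7], and Byrd, Marazzi and Nocedal [8]. From them comes the idea that a step forced to satisfy linearized equations can be cut to nothing by the line search. Their examples involve nonlinear equations. Ours have only convex inequalities, with consistent linearizations, and are robust enough to capture almost the whole outer ball in high dimension.

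Our limit points minimize one constraint on the boundary of another, with a multiplier of the wrong sign. Such points are familiar from the methods of Herskovits [9] and of Panier, Tits and Herskovits [10]. Their line searches prevent a constraint with a negative multiplier estimate from increasing. Theorem 4.1 uses the same escape principle.

The main results, all for $m=2$, are as follows.

- The published implementation fails on a problem with two nested balls, although (LI) is violated at only four points and every QP step points exactly at the solution (Theorem 3.2).
- For any parameters and eigenvalue bounds, a rescaled version fails with probability tending to one exponentially in $n$, for uniform initial points in the outer ball (Theorem 3.1).
- At nondegenerate points of convex problems where the active constraint is the steeper one, there is a curvature threshold for failure. It is sharp when $\hat\alpha\ge1/2$ and the objective, matrices and backtracking factor may be chosen (Corollary 4.1).
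- In the plane, failure occurs on an open set of convex problems, and on one problem under every constant rescaling (Theorems 5.1 and 5.2).

Section 2 recalls the algorithm. Section 3 treats the two balls, Section 4 establishes the threshold, and Section 5 gives the planar examples. Section 6 concludes.

Throughout, $n\ge2$, norms are Euclidean, $e_1$ is the first unit vector, and $\#(x)$ is the number of constraints satisfied at $x$. Functions without an argument are evaluated at the current iterate $x$.

## 2. Description of algorithm

We keep the condition of [1] on the matrices.

**Assumption 2.1.** There are constants $0<a\le b$ such that $aI\preceq H_k\preceq bI$ for all $k$.

At $x=x^k$, with $H=H_k$, let $d_0$ solve
$$\min\ g_0^Td+\tfrac12d^THd\quad\text{s.t.}\quad\bar f_i+g_i^Td\le0,\quad i=1,\dots,m.\tag{2}$$
Since $d=0$ is feasible, $g_0^Td_0\le0$ and $\|d_0\|\le2\|g_0\|/a$. Both linear systems have the form
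$$Hd+\sum_ih_ig_i=0,\qquad g_i^Td-Q_ih_i=-r_i,\qquad Q_i=|\bar f_i|\big(|\bar f_i+g_i^Td_0|+\|d_0\|\big).\tag{3}$$
Without equalities the penalty parameter of [1] plays no role, and the algorithm reads as follows.

**Algorithm 2.1** ([1]). The parameters are $\alpha,\hat\alpha,\eta\in(0,1)$, $0<\theta<\sigma<1$, $\rho>1$, $\tau\in(2,3)$ and $\epsilon\in(0,1]$.

**Step 1.** Solve (2). Stop if $d_0=0$ and $\varphi=0$.

**Step 2.** Put $r_0=\|d_0\|^\tau+\varphi^\sigma$. Obtain $d_2$ from (3) with $r_i=r_0+f_i(x+d_0)-f_i-g_i^Td_0$. Try $s=t(d_0+d_2)$ for $t=1,\frac12,\frac14,\dots$, as long as $t\ge\epsilon$. Go to Step 5 with the first $s$, if any, that satisfies
$$\begin{aligned}
f_0(x+s)&\le f_0+\alpha t\,g_0^Td_0+\rho(1-\alpha)t\varphi^\theta,\\
f_i(x+s)&\le\max\{0,\varphi-\alpha tr_0\}\quad(1\le i\le m),\qquad \#(x+s)\ge\#(x).
\end{aligned}$$

**Step 3.** Put $r=\|d_0\|+\varphi^\sigma$. Obtain $d_1$ from (3) with all $r_i=r$. Let $\hat d=(1-\beta)d_0+\beta d_1$, where $\beta\in[0,1]$ is maximal subject to
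$$g_0^T\hat d\le\theta g_0^Td_0+\varphi^\theta.\tag{4}$$

**Step 4.** Take $s=t\hat d$ with the first $t\in\{1,\eta,\eta^2,\dots\}$ such that
$$\begin{aligned}
f_0(x+s)&\le f_0+\hat\alpha g_0^Ts+\rho(1-\hat\alpha)t\varphi^\theta,\\
f_i(x+s)&\le\max\{0,\varphi-\hat\alpha t\beta r\}\quad(1\le i\le m),\qquad \#(x+s)\ge\#(x).
\end{aligned}\tag{5}$$

**Step 5.** Set $x^{k+1}=x+s$, choose $H_{k+1}$, and return to Step 1.

From now on $m=2$, and system (3) can be solved explicitly.

**Lemma 2.1.** *Suppose that $f_1>0$, $f_1\ge f_2$ and $g_1\ne0$ at $x$. Put*
$$q=Q_2,\qquad \ell_H=\frac{g_1^TH^{-1}g_2}{g_1^TH^{-1}g_1},\qquad v=g_2-\ell_Hg_1,\qquad \nu=(v^TH^{-1}v)^{1/2}.$$
*Then (3) is nonsingular if and only if $\nu^2+q>0$. In that case, with $\omega=q/(\nu^2+q)$,*
$$d=-r_1\frac{H^{-1}g_1}{g_1^TH^{-1}g_1}+\frac{\ell_Hr_1-r_2}{\nu^2+q}H^{-1}v,\tag{6}$$
$$-g_1^Td=r_1,\qquad -g_2^Td=(1-\omega)r_2+\omega\ell_Hr_1.\tag{7}$$

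**Proof.** We have $Q_1=0$ and $g_1^TH^{-1}v=0$. Write $d=-H^{-1}((h_1+\ell_Hh_2)g_1+h_2v)$. The equation $g_1^Td=-r_1$ determines $h_1+\ell_Hh_2$. The remaining equation becomes $(\nu^2+q)h_2=r_2-\ell_Hr_1$. ∎

## 3. Failure of global convergence

Let $p=\frac12e_1$ and $K>1$. Consider the problem
$$\min\ f_0=\tfrac12\|x-p\|^2\quad\text{s.t.}\quad f_1=\tfrac1K\big(\|x-p\|^2-\tfrac1{16}\big)\le0,\quad f_2=\|x\|^2-1\le0.\tag{$P_K$}$$
The first ball lies in the interior of the second. The solution $p$ is strictly feasible.

The two gradients are independent off the $e_1$-axis, and neither vanishes where the corresponding $\bar f_i$ is zero. On the axis, $\bar f_1=\bar f_2=0$ holds only at $\pm e_1$ and at the two points where $f_1=f_2>0$. Thus (LI) fails at exactly four points, all infeasible. The point $e_1$ is at distance $1/4$ from the feasible set. There the direction $-e_1$ strictly decreases all of $f_0,f_1,f_2$ to first order.

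Write $x=(w,y)\in\mathbb R\times\mathbb R^{n-1}$, and put
$$u=\|y\|,\qquad D=\|x-p\|,\qquad \delta=1-\|x\|^2,\qquad \zeta=\delta/u^2.$$
For $0<\bar\zeta\le1/500$, define the layer
$$S=\{x:\ u>0,\ 0\le\zeta\le\bar\zeta\}.$$
On $S$ we have $\|x\|\ge0.998$, $\ 0.498\le D\le1.5$ and $f_1\ge0.18/K$.

Let $q_0$ be a constant with $q\le q_0\delta$ on $S$. Since $\|d_0\|\le3/a$, one can always take $q_0=1+9/a$. Define
$$L=1.5\,q_0b\sqrt{b/a},\qquad \psi=1/K+L\bar\zeta,\qquad M=1.04\sqrt{b/a},\qquad \bar\chi=\psi/0.96.$$

**Lemma 3.1.** *Suppose that Assumption 2.1 holds, $\psi\le0.025$ and $x\in S$. Then (3) is nonsingular, and the following hold.*

*(i) $\omega\le q_0bD^2\zeta$ and $\omega|\ell_H|\le LK\zeta$.*

*(ii) With $r'=-g_2^Td_1$,*
$$|r'|\le\psi Kr,\qquad e_1^Td_1=Kr-r',\qquad 0.96Kr\le u\|d_1\|\le MKr.$$

*(iii) $\|d_2\|\ge(1-\psi)Kr_0-\psi\|d_0\|^2$.*

**Proof.** (i) The distance from $g_2=2x$ to the line spanned by $g_1=2(x-p)/K$ is $u/D$. Hence $\nu^2\ge u^2/(bD^2)>0$, which gives nonsingularity and the first bound. The second follows from $|\ell_H|\le\sqrt{b/a}\,\|g_2\|/\|g_1\|\le\sqrt{b/a}\,K/D$.

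(ii) Since $e_1=g_2-Kg_1$, every solution of (3) satisfies
$$e_1^Td=Kr_1+g_2^Td.\tag{8}$$
Together with (7) and (i), this gives the first two claims.

Let $\tilde d$ be the orthogonal projection of $d_1$ onto $\operatorname{span}\{x,e_1\}=\operatorname{span}\{g_1,g_2\}$. Then
$$u^2\|\tilde d\|^2=\|x\|^2(e_1^Td_1)^2-2w(e_1^Td_1)(x^Td_1)+(x^Td_1)^2.$$
As $|w|\le\|x\|$, the number $u\|\tilde d\|$ differs from $\|x\|(Kr-r')$ by at most $|x^Td_1|=|r'|/2$. Therefore $0.96Kr\le u\|\tilde d\|\le1.04Kr$.

Finally, $Hd_1$ lies in the same span, so $d_1^THd_1=\tilde d^THd_1$. By the Cauchy–Schwarz inequality, $d_1^THd_1\le\tilde d^TH\tilde d$. Thus $\|\tilde d\|\le\|d_1\|\le\sqrt{b/a}\,\|\tilde d\|$.

(iii) In Step 2 we have $r_1=r_0+\|d_0\|^2/K$ and $r_2=r_0+\|d_0\|^2$. By (7), (8) and (i),
$$e_1^Td_2\ge Kr_1-r_2-LK\bar\zeta r_1=(1-\psi)Kr_0-L\bar\zeta\|d_0\|^2.\qquad∎$$

By (ii), $d_1$ is almost tangent to the sphere through $x$. The next lemma shows that curvature uses up the slack that a step along $d_1$ gains to first order.

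**Lemma 3.2.** *In addition to the hypotheses of Lemma 3.1, suppose that*
$$M(\bar\chi+\sqrt{\bar\zeta})\le1-\hat\alpha,\qquad(\bar\chi+2\bar\zeta)\big((1-\eta)\bar\chi+2\bar\zeta\big)\le\eta^2\bar\zeta,\tag{9}$$
$$(1-\psi)Kr_0>2D/\epsilon+\|d_0\|+\psi\|d_0\|^2.\tag{10}$$
*Then the next iterate lies in $S$. Its first coordinate is at least $w+cu^2$, where $c>0$ does not depend on $x$ or $H$.*

**Proof.** A step accepted in Step 2 satisfies $f_1(x+s)\le f_1(x)$, so $\|s\|\le2D$. By Lemma 3.1(iii) and (10), every trial step is longer. Hence Step 3 is reached.

Note that $K\ge40$ and $g_0=Kg_1/2$. Thus
$$g_0^Td_1=-Kr/2\le-D\|d_0\|\le\theta g_0^Td_0,$$
so $\beta=1$ and $\hat d=d_1$.

For $s=td_1$, put $\lambda=\|s\|/u$ and $\chi=r'/(u\|d_1\|)$. Lemma 3.1(ii) gives $|\chi|\le\bar\chi$ and $tr\ge\lambda u^2/(MK)$. Since the constraints are quadratic,
$$\delta(x+s)=u^2(\zeta+\chi\lambda-\lambda^2),\qquad f_1(x+s)=f_1-tr+\lambda^2u^2/K.\tag{11}$$
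Let $\Lambda$ be the largest root of $\zeta+\chi\lambda-\lambda^2$. It is positive, because $\zeta=0$ implies $r'=r>0$. Also $\Lambda\le\bar\chi+\sqrt{\bar\zeta}<0.08$.

If $\lambda>\Lambda$, then $x+s$ is outside both balls, so $\#(x+s)=0$ and the step is rejected. This applies to $t=1$, for which $\lambda\ge0.96Kr\ge0.96Kf_1>0.17$.

If $\lambda\le\Lambda$, then $f_2(x+s)\le0$. By (9) and (11),
$$f_1(x+s)\le f_1-tr+M\lambda tr\le f_1-\hat\alpha tr.$$
The objective test in (5) follows, since $f_0-Kf_1/2$ is constant. Consequently the accepted step has $\eta\Lambda<\lambda\le\Lambda$.

We claim that
$$\zeta+(\chi+2\bar\zeta)\lambda-\lambda^2\le\bar\zeta.\tag{12}$$
This is clear if $\lambda\ge\chi+2\bar\zeta$. Otherwise, use $\lambda/\eta>\Lambda$, which gives $\zeta<\lambda^2/\eta^2-\chi\lambda/\eta$. The left side of (12) is then less than
$$\lambda\big[(\eta^{-2}-1)\lambda+(1-\eta^{-1})\chi+2\bar\zeta\big]\le\lambda\eta^{-2}\big((1-\eta)\chi+2\bar\zeta\big),$$
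which is at most $\bar\zeta$ by (9). This proves the claim.

By (11) and (12), $0\le\delta(x+s)\le\bar\zeta u^2(1-\lambda)^2$. The new value of $u$ is at least $(1-\lambda)u>0$. Hence $x+s\in S$.

It remains to bound the progress. We have $e_1^Ts=t(Kr-r')\ge0.975\lambda u^2/M$, so it suffices to bound $\Lambda$ away from zero. By (7) and Lemma 3.1(i), there is $\zeta_0>0$ such that $\zeta\le\zeta_0$ implies $r'\ge r/2$. In that case $\Lambda\ge\chi\ge1/(2MK)$. If $\zeta>\zeta_0$, then $\Lambda\ge\Lambda(\Lambda-\chi)=\zeta>\zeta_0$. ∎

**Theorem 3.1.** *Fix any parameters of Algorithm 2.1 and any $0<a\le b$. There are $\bar\zeta>0$ and $K_0$, independent of $n$, with the following property.*

*Let $K\ge K_0$ and $x^0\in S$. For all matrices satisfying Assumption 2.1, the iterates for $(P_K)$ remain in $S$ and converge to the infeasible point $e_1$. The set $S$ occupies the fraction*
$$1-(1+\bar\zeta)^{-(n-1)/2}$$
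*of the unit ball.*

**Proof.** If $K\ge1/\bar\zeta$, then $\psi\le(1+L)\bar\zeta$. So $\psi\le0.025$ and (9) hold when $\bar\zeta$ is small enough. Since $Kr_0\ge Kf_1^\sigma\ge0.18K^{1-\sigma}$, inequality (10) holds throughout $S$ for large $K$.

By Lemma 3.2, the iterates stay in $S$ and $w_{k+1}\ge w_k+cu_k^2$. Thus $w_k$ increases to a limit, while $u_k\to0$ and $\delta_k\to0$. The limit of $w_k$ is $\pm1$, and $w_0>-1$, so $x^k\to e_1$.

Up to a null set, the complement of $S$ in the unit ball is the ellipsoid $w^2+(1+\bar\zeta)u^2<1$. This gives the stated fraction. ∎

The implementation in [1, Section 5] uses
$$\alpha=\hat\alpha=\eta=\tfrac12,\quad\theta=0.4,\quad\sigma=0.6,\quad\rho=2,\quad\tau=2.5,\quad\epsilon=\tfrac18,\quad H_0=I,$$
and the update of Pantoja and Mayne [11]. Let $y^k$ be the change in the gradient of the Lagrangian, formed with the multipliers of (2). This update is the ordinary BFGS update whenever $s^Ty^k\ge\frac12\|s\|^2$.

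**Theorem 3.2.** *Apply this implementation to $(P_{100})$, and take $\bar\zeta=1/500$. For every $x^0\in S$,*
$$H_k=I\quad\text{and}\quad x^k+d_0^k=p\quad\text{for all }k,\qquad\text{but}\qquad x^k\to e_1.$$
*In particular, it fails from every point of the unit sphere other than $\pm e_1$. From a uniformly distributed point of the unit ball, it fails with probability at least $1-1.002^{-(n-1)/2}$.*

**Proof.** Let $x\in S$ and $H=I$. The unconstrained minimizer $p-x$ in (2) satisfies
$$g_1^T(p-x)<0,\qquad f_2+g_2^T(p-x)=-\tfrac34-D^2<0.$$
Hence $d_0=p-x$ and both multipliers vanish. Therefore $y^k=s$, and the next matrix is again $I$.

Moreover, $q=\delta(\frac34+D^2+D)\le4.5\delta$. We may thus use Lemma 3.2 with
$$a=b=1,\quad q_0=4.5,\quad L=6.75,\quad\psi=0.0235,\quad M=1.04,\quad\bar\chi<0.025.$$
Conditions (9) follow from $1.04\cdot0.07<0.5$ and $0.029\cdot0.0165<0.0005$. The left side of (10) is at least $97D^{2.5}\ge33D$, and the right side is less than $18D$. The proof now ends as for Theorem 3.1. ∎

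In this example, linear independence holds at every iterate and at every feasible point. The iterates are bounded, and $H_k$ is the exact Hessian of the Lagrangian at the solution. Of the hypotheses in [1], only (LI) is missing.

## 4. Threshold for failure

We now ask when a point like $e_1$ can be the limit of a run.

**Assumption 4.1.** The functions $f_0,f_1,f_2$ are of class $C^3$, and $\bar x$ satisfies
$$f_1(\bar x)>0=f_2(\bar x),\qquad g_2(\bar x)=\ell g_1(\bar x)\ne0,\qquad\ell>1.$$

Let $T=g_1(\bar x)^\perp$. Let $A$ and $B$ be the restrictions of $\nabla^2f_1(\bar x)$ and $\nabla^2f_2(\bar x)$ to $T$, as quadratic forms. The following necessary condition does not require convexity.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold, and that Algorithm 2.1 generates an infinite sequence converging to $\bar x$. Then some unit vector $e\in T$ satisfies*
$$e^TBe\ge0,\qquad e^TBe\ge\vartheta\,e^TAe,\qquad\text{where }\ \vartheta=\min\{\ell,\,1/(1-\hat\alpha)\}.$$

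**Proof.** Consider large $k$. Then $\varphi=f_1$, the vector $d_0$ is bounded, and $r$ is bounded above and away from zero. Also $\ell_H\to\ell$ and $\nu\to0$. Acceptance in Step 2 would decrease $f_1$ by a fixed amount, so all steps come from Step 4.

If $\beta<1$, then (4) is an equality, and so $\beta g_0^T(d_1-d_0)\ge\varphi^\theta$. By (6), in all cases,
$$1/\beta=O(1+\|d_1\|)=O\big(1+\nu/(\nu^2+q)\big).\tag{13}$$

Since $\#(x^k)$ is nondecreasing, either $f_2(x^k)>0$ for all large $k$, or $f_2(x^k)\le0$ for all large $k$.

In the first case $\bar f_2\to-f_1(\bar x)$, so $q$ is bounded away from zero. Then $d_1$ and $1/\beta$ are bounded. We have $g_1^T\hat d\le-\beta r$, $\ g_0^T\hat d\le\varphi^\theta$ and $\rho>1$, and the test on $\#$ is vacuous. Hence (5) holds for all $t$ in a fixed interval $(0,t_0]$. Again $f_1$ decreases by a fixed amount, which is impossible.

Thus $f_2(x^k)\le0$ and $q\to0$. By (13), $\nu^2+q=o(\beta)$.

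Put $\pi=(1-\beta)|g_1^Td_0|$. Since $g_1^Td_0\le0$, we have $-g_1^T\hat d=\beta r+\pi$. We claim that
$$-g_2^T\hat d\ge(1-o(1))(\beta r+\ell\pi).\tag{14}$$
By (7), $-g_2^Td_1\ge r$, which settles the case $\beta=1$.

Let $\beta<1$, and let $\mu_1,\mu_2\ge0$ be the multipliers of (2). From $g_0+Hd_0+\mu_1g_1+\mu_2g_2=0$ we get $g_0^TH^{-1}v=-v^Td_0-\mu_2\nu^2$. Hence (6) gives
$$g_0^Td_1\le O(1)-\frac{(\ell_H-1)r}{\nu^2+q}\,v^Td_0.$$
The left side is bounded below, because $d_1$ violates (4). Therefore $v^Td_0\le O(\nu^2+q)=o(\beta)$. In other words, $-g_2^Td_0\ge\ell_H|g_1^Td_0|-o(\beta)$, and (14) follows.

As $f_2(x^k)\le0$ tends to zero, $f_2(x^{k+1})\ge f_2(x^k)$ for infinitely many $k$. For these $k$, Taylor's formula, (14) and (5) give
$$\tfrac12s^TB_ks\ge(1-o(1))\,t(\beta r+\ell\pi),\qquad \tfrac12s^TA_ks\le t\big((1-\hat\alpha)\beta r+\pi\big),$$
where $A_k\to\nabla^2f_1(\bar x)$ and $B_k\to\nabla^2f_2(\bar x)$.

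The first inequality shows that $s^TB_ks>0$ and $|g_1^Ts|=O(\|s\|^2)$. The two together show that $\vartheta s^TA_ks\le(1+o(1))s^TB_ks$. Any accumulation point $e$ of $s/\|s\|$ along these $k$ has the required properties. ∎

For the converse we need a further assumption.

**Assumption 4.2.** The functions $f_1,f_2$ are convex, the set $\{f_2\le0\}$ is bounded, and $C=\ell A-B$ is positive definite on $T$.

The last condition says that $\bar x$ is a nondegenerate local minimizer of $f_1$ on the surface $f_2=0$. Define
$$E(x)=\ell\big(f_1(x)-f_1(\bar x)\big)-f_2(x),\qquad J=\frac{b\,(1+\|g_2(\bar x)\|)\,\|g_0(\bar x)\|}{a\,\|C\|}.$$
Call $H$ *adapted* if its restriction to $T$ is a multiple of $C$. When $n=2$, every matrix is adapted. In general, adapted matrices satisfying Assumption 2.1 exist when $b/a$ is at least the condition number of $C$.

**Theorem 4.2.** *Suppose that Assumptions 4.1 and 4.2 hold. Let $e\in T$ be a unit vector with $\gamma=e^TBe/e^TCe>0$, and assume the following.*

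*(i) Either $f_0$ is constant or $g_0(\bar x)^Te>0$.*

*(ii) $E(\bar x+d)>-(\ell-1)f_1(\bar x)^\sigma$ whenever $\|d\|\le2\|g_0(\bar x)\|/a$.*

*(iii) For some $\bar\zeta\in(0,1)$, the number $\bar\chi=2(1+\ell J\bar\zeta)/(\ell-1)$ and the positive root $\bar\Lambda$ of $\gamma\Lambda^2=\bar\zeta+\bar\chi\Lambda$ satisfy*
$$\bar\Lambda<\min\Big\{1,\frac{2(1-\hat\alpha)\ell}{(\ell-1)(1+\gamma)}\Big\},\qquad(1-\eta^2)\bar\zeta+(1-\eta)\bar\chi\bar\Lambda<\bar\zeta(1-\bar\Lambda)^2.\tag{15}$$

*Then there is a nonempty open set of initial points from which the iterates converge to $\bar x$, for all adapted matrices satisfying Assumption 2.1.*

**Proof.** Take $\bar x=0$. Let $P$ be the orthogonal projection onto $T$, and put $\xi=Px$. Let $V$ be the set of $x\ne0$ in a small ball about $0$ that satisfy
$$0\le-f_2(x)\le\bar\zeta E(x).$$
Since $E(0)=0$ and $\nabla E(0)=0$, we have $f_2=O(\|x\|^2)$ on $V$. Therefore
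$$x=\xi+O(\|\xi\|^2),\qquad E=\tfrac12\xi^TC\xi+O(\|\xi\|^3)>0.$$
Put $\zeta=-f_2/E$ and $\Delta(x)=\|\xi/\|\xi\|-e\|$. Below, all estimates are uniform in $H$, and $o(1)$ refers to $\|x\|+\Delta(x)\to0$ in $V$.

*The directions.* We have $\ell_H=\ell+O(\|\xi\|)$ and $v=-\nabla E+(\ell-\ell_H)g_1$. Hence $v=O(\|\xi\|)$ and $Pv=-C\xi+O(\|\xi\|^2)$. The vector $z=H^{-1}v$ is orthogonal to $g_1(x)$, so $z=Pz+O(\|\xi\|^2)$.

Let $\kappa C$ be the restriction of $H$ to $T$, where $a\le\kappa\|C\|\le b$. It follows that
$$z=-\xi/\kappa+O(\|\xi\|^2),\qquad \nu^2=(2E/\kappa)\big(1+O(\|\xi\|)\big).$$
In particular, (3) is nonsingular. The bound $\|d_0\|\le2\|g_0\|/a$ gives $j:=q/\nu^2\le J\bar\zeta+o(1)$. By (6),
$$d_1=-\frac{(\ell-1)r}{2(1+j)E}\big(\xi+O(\|\xi\|^2)\big).\tag{16}$$

For the right-hand side used in Step 2,
$$\ell_Hr_1-r_2=(\ell-1)\big(\|d_0\|^\tau+f_1(0)^\sigma\big)+E(d_0)+o(1).$$
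By (ii), this is bounded below by a positive constant. Thus (6) gives $\|d_2\|\to\infty$. All sublevel sets of the convex function $f_2$ are bounded, so Step 2 rejects every trial point.

By (i) and (16), either $f_0$ is constant or $g_0^Td_1\to-\infty$. In both cases $\beta=1$.

*The line search.* For $s=td_1$, put
$$\lambda=\frac{t(\ell-1)r}{2(1+j)E},\qquad\chi=\frac{2(1+\ell_Hj)}{\ell-1}.$$
Then $s=-\lambda(\xi+O(\|\xi\|^2))$ and $2/(\ell-1)\le\chi\le\bar\chi+o(1)$. For $0\le\lambda\le1$, formula (7) and Taylor's formula give
$$-f_2(x+s)/E=\zeta+\chi\lambda-(\gamma+o(1))\lambda^2,\tag{17}$$
$$f_1(x+s)=f_1-tr+\lambda^2E\big((1+\gamma)/\ell+o(1)\big).\tag{18}$$

Let $\Lambda$ be the positive root of $\zeta+\chi\lambda-\gamma\lambda^2$. It satisfies $2/((\ell-1)\gamma)\le\Lambda\le\bar\Lambda+o(1)$, and the slope of the polynomial there is at most $-\chi$. By (17) and convexity, $f_2(x+s)\le0$ holds exactly for $0\le\lambda\le\Lambda'$, where $\Lambda'=\Lambda+o(1)$.

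Steps with $\lambda\le\Lambda'$ pass (5). The test on $f_1$ follows from (18), from $tr\ge2\lambda E/(\ell-1)$, and from the first inequality in (15). The test on $f_0$ follows from (i), since $s\to0$ and $s/\|s\|=-e+o(1)$.

Steps with $\lambda>\Lambda'$ fail (5). Indeed, if $f_2(x+s)\le\varphi$, then $s$ is bounded, so $t=o(1)$. Convexity then gives $f_1(x+s)\ge f_1-tr>0$, and hence $\#(x+s)=0$.

Since $\lambda\to\infty$ for $t=1$, the accepted step has $\lambda=\mu\Lambda+o(1)$ for some $\mu\in[\eta,1]$.

*Invariance.* We have $x+s=(1-\lambda)\xi+O(\|\xi\|^2)$, and so $E(x+s)=((1-\lambda)^2+o(1))E$. Also
$$\zeta+\chi\mu\Lambda-\gamma\mu^2\Lambda^2=(1-\mu^2)\zeta+\mu(1-\mu)\chi\Lambda.$$
By (17) and the second inequality in (15), the new value of $\zeta$ lies in $[0,\bar\zeta)$.

Both $\lambda$ and $1-\lambda$ are bounded away from zero. Hence there are $\Delta_0,c_1,c_2>0$ such that $x\in V$ and $\|x\|+\Delta(x)<\Delta_0$ imply
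$$x+s\in V,\qquad\|x+s\|\le(1-c_1)\|x\|,\qquad\Delta(x+s)\le\Delta(x)+c_2\|x\|.$$
With $c_3=\max\{1,c_2/c_1\}$, the set
$$U=\{x\in V:\ \Delta(x)+c_3\|x\|<\Delta_0\}$$
is invariant, and iterates in $U$ converge to $0$.

Finally, for small $h>0$, the implicit function theorem gives a point $x$ with $Px=he$ and $f_2(x)=-\bar\zeta h^2e^TCe/4$. This point is interior to $U$. ∎

Under Assumption 4.2 the form $A=(B+C)/\ell$ is positive definite. We may therefore define the curvature ratio
$$c_*=\max_{0\ne e\in T}\frac{e^TBe}{e^TAe}.$$

**Corollary 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold.*

*(i) If $c_*<1/(1-\hat\alpha)$, no run converges to $\bar x$. This holds for every objective, every initial point, all other parameters, and all matrices satisfying Assumption 2.1.*

*(ii) Let $c_*>1/(1-\hat\alpha)$ and $\hat\alpha\ge1/2$. Suppose that $f_0$ is constant, or that $g_0(\bar x)$ is not orthogonal to $T$ and condition (ii) of Theorem 4.2 holds. Then the conclusion of Theorem 4.2 holds for all $\eta$ sufficiently close to $1$.*

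**Proof.** (i) Positive definiteness of $C$ gives $c_*<\ell$. Hence $c_*<\vartheta$, and Theorem 4.1 applies.

(ii) The vectors with $(1-\hat\alpha)e^TBe>e^TAe$ form a nonempty, open, symmetric cone in $T$. So one of them satisfies condition (i) of Theorem 4.2. For this vector $\gamma>0$ and $(1-\hat\alpha)\ell\gamma>1+\gamma$. Since $\hat\alpha\ge1/2$, we also get $(\ell-1)\gamma>2$.

As $\bar\zeta\to0$, we have $\bar\Lambda\to2/((\ell-1)\gamma)$. Hence the first inequality in (15) holds for small $\bar\zeta$. With this $\bar\zeta$ fixed, the second holds for $\eta$ near $1$. ∎

For the constraints of $(P_K)$ at $e_1$, one has $c_*=K$. With the published value $\hat\alpha=1/2$, the threshold is therefore $K=2$.

## 5. Further examples

In this section $n=2$, and the parameters and the bounds $a,b$ are arbitrary but fixed. We say that the algorithm is *trapped* if, from a nonempty open set of initial points, its iterates converge to an infeasible point for all matrices satisfying Assumption 2.1. For convex constraints satisfying Slater's condition, such a point is never stationary for $\varphi$.

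**Lemma 5.1.** *Let $J$ be bounded above, and let $\gamma$ range over a compact subset of $(0,\infty)$. Then condition (iii) of Theorem 4.2 holds for all sufficiently large $\ell$, uniformly in $J$ and $\gamma$.*

**Proof.** Take $\bar\zeta\le1/2$ and $\ell\ge1/\bar\zeta$. Then $\bar\chi\le4(1+J)\bar\zeta$, and so $\bar\Lambda=O(\sqrt{\bar\zeta})$. Both inequalities in (15) hold once $\bar\zeta$ is small. ∎

The first example shows that (LI) cannot be dropped even for generic convex problems.

**Theorem 5.1.** *Take the constraints of $(P_K)$ and any strongly convex quadratic objective with $\partial f_0(e_1)/\partial y\ne0$. For all large $K$, Algorithm 2.1 is trapped on this problem. It is also trapped on every problem with convex $C^3$ data that are sufficiently $C^2$-close to these on a sufficiently large fixed disc.*

**Proof.** At $\bar x=e_1$ we have
$$\ell=2K,\qquad A=2/K,\qquad B=C=2,\qquad\gamma=1,\qquad E(x)=\|x-e_1\|^2.$$
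The number $J$ does not depend on $K$. Choose the sign of $e$ so that $g_0(\bar x)^Te>0$. By Lemma 5.1, Theorem 4.2 applies for large $K$.

The system $f_2(x)=0$, $g_2(x)=\ell g_1(x)$ has a nonsingular Jacobian in $(x,\ell)$, because $C>0$ and $g_1(\bar x)\ne0$. Its solution therefore persists under small perturbations. So do Slater's condition and, by convexity, the boundedness of $\{f_2\le0\}$. The remaining hypotheses of Theorem 4.2 are strict inequalities on compact sets, and they persist as well. ∎

Problem $(P_K)$ can be repaired by rescaling a constraint. The second example shows that this is not a general remedy.

**Theorem 5.2.** *Let $f_0\equiv0$ and*
$$f_1(w,y)=3\exp\big(N(y^2/2-w-1)\big)+2w+2y^2-1,\qquad f_2(x)=f_1(-x).$$
*For all large $N$, these convex constraints satisfy Slater's condition. Moreover, for every $K_1,K_2>0$, Algorithm 2.1 is trapped on the constraints $K_1f_1\le0$, $K_2f_2\le0$.*

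**Proof.** Both functions are convex and coercive, and $f_i(0)=3e^{-N}-1<0$. At $\bar x=e_1$,
$$f_1=1+3e^{-2N},\qquad g_1=(2-3Ne^{-2N})e_1,\qquad A=4+3Ne^{-2N},$$
$$f_2=0,\qquad g_2=(3N-2)e_1,\qquad B=3N+4.$$
As $N\to\infty$, we get $\ell\sim3N/2$, $\ C\sim3N$ and $\gamma\to1$. Also $J=0$, and conditions (i) and (ii) of Theorem 4.2 hold trivially.

Rescaling multiplies $\ell$ by $K_2/K_1$, and it multiplies both $B$ and $C$ by $K_2$. Thus $\gamma$ is unchanged. Fix $N$ large. If $K_2\ge K_1$, Lemma 5.1 and Theorem 4.2 apply at $e_1$. If $K_1\ge K_2$, they apply at $-e_1$ with the two constraints interchanged. ∎

## 6. Conclusions

The global linear independence assumption in [1] cannot be replaced by Slater's condition, by linear independence outside a finite set, or by both together. On two nested balls, one of four exceptional points attracts all but an exponentially small fraction of the outer ball. The cause is that system (3) prescribes the rate of decrease of a nearly active constraint, even when a faster decrease is needed.

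At the nondegenerate points studied in Section 4, the curvature ratio $1/(1-\hat\alpha)$ separates safety from possible failure when $\hat\alpha\ge1/2$. We have not determined the exact threshold for a fixed backtracking factor. The case $\ell\le1$ and dependencies among three or more constraints also remain open.
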